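\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{A Cauchy--Schwarz Proof of the Leakage Bound for Mosaics of Designs on Quantum Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the semantic security bound of Boche, Cai and Wiese. The bound concerns finite-dimensional classical-quantum wiretap channels, used with a uniform public seed and a security function that comes from a mosaic of group divisible designs. The proof consists of one scalar Jensen inequality, one Cauchy--Schwarz inequality and a count of pairs. It uses no result of quantum information theory. It also shows that the same bound holds for the R\'enyi leakage of order $3/2$.
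\end{abstract}

\tableofcontents

\section{Introduction}

We revisit the question of how much a quantum eavesdropper learns about a message protected by a modular wiretap code. Wiretap channels go back to Wyner \cite{Wyn}, and \cite{CWY} and \cite{Dev} found the secrecy capacity in the case of quantum outputs. Semantic security, in the form given in \cite{BTV}, asks for small leakage under every distribution of the message.

A modular code leaves error correction to a given transmission code and obtains secrecy from a seeded security function. \cite{WB} built such functions from the mosaics of designs of \cite{GGP} and bounded their leakage on classical channels. For classical-quantum channels, \cite{BCDFW} treated another class of security functions, the biregular irreducible ones. See also \cite{Hay15} and \cite{CGHHL} for bounds for random codebooks, which rest on the operator concavity of the logarithm.

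The main theorem of Boche, Cai and Wiese \cite[Theorem 3.2]{BCW} carries the bound of \cite{WB} over to classical-quantum channels. For a mosaic of group divisible designs, it bounds the Holevo leakage, averaged over the seed, by a constant that does not depend on the message distribution. Their proof is the only one we know in the literature. It passes to relative entropies with respect to a fixed state $\sigma$ by the minimax formula for the quantum information radius. It then moves to order $2$ by the monotonicity and the limit at order $1$ of the R\'enyi relative entropies, and ends with a block matrix calculation.

In this work we prove the theorem without these tools. The obstacle is that the Holevo quantity compares the eavesdropper's state $Z$ with its average $\bar Z$ over the messages. This average depends on the seed and on the message distribution, whereas the bound is expressed through $\sigma$. We keep $\bar Z$, and exponentiate \emph{half} of the leakage. This leads to $\tr Z^{3/2}\bar Z^{-1/2}$, which the Cauchy--Schwarz inequality splits into two factors. One is quadratic in $Z$ and free of $\bar Z$, so the design determines its mean. The other is linear in $Z$, so $\bar Z$ cancels when we average over the message.

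The ingredients have precedents. The count of pairs is the incidence matrix identity used in \cite{WB} and \cite{BCW}. The Jensen step is a standard estimate for the relative entropy (cf.\ \cite{RS}), written with the weights of \cite{NS}. Comparing order $3/2$ at the true marginal with order $2$ at an arbitrary state is known from conditional entropies. It is due to Hayashi \cite{Hay13} in the classical case, and \cite[Corollary 4]{TBH} derived the quantum case from duality relations and the Araki--Lieb--Thirring inequality. Weighting the Cauchy--Schwarz inequality by a reference state is familiar from privacy amplification \cite{Ren}, and the cancellation of $\bar Z$ is the normalization of the pretty good measurement \cite{HW}. Our contribution is the route to the theorem through order $3/2$, on which every step can be checked directly.

\section{Basic Notations and Definitions}

\subsection{Communication Scenarios}

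All alphabets are finite and all Hilbert spaces are finite-dimensional. Both $\log$ and $\exp$ have base $2$. We write $\cD(H)$ for the set of density operators on $H$. Logarithms and negative powers of a positive semidefinite operator are taken on its support.

A \textbf{classical-quantum channel} assigns a state $V(x)\in\cD(H)$ to each letter $x\in\cX$. A wiretap channel has two such components, one for the receiver and one for the eavesdropper. Only the eavesdropper's, denoted by $V$, enters the theorem.

For states $\rho_\alpha$ with probabilities $P(\alpha)$ and average $\bar\rho=\sum_\alpha P(\alpha)\rho_\alpha$, the \textbf{Holevo quantity} is
\begin{equation}\label{chi}
\chi(P;\{\rho_\alpha\}):=S(\bar\rho)-\sum_\alpha P(\alpha)S(\rho_\alpha)
=\sum_\alpha P(\alpha)\tr\rho_\alpha(\log\rho_\alpha-\log\bar\rho),
\end{equation}
where $S(\rho)=-\tr\rho\log\rho$. If $t>1$ and the support of $\rho$ lies in that of $\tau$, we put
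\[
D_t(\rho\parallel\tau):=\frac1{t-1}\log\tr\rho^t\tau^{1-t}.
\]
In particular, $\exp D_2(\rho\parallel\tau)=\tr\rho^2\tau^{-1}$. We use $D_t$ only as notation.

\subsection{Mosaics of Combinatorial Designs}

Let $\cX$ be a set of $v=um$ points, divided into classes $\cX_1,\dots,\cX_m$ of size $u$. A function $f:\cS\times\cX\to\cA$ is the \textbf{functional form of a mosaic of $(u,m,k,\lambda_1,\lambda_2)$ group divisible designs} (GDDs) if every block $\{x:f(s,x)=\alpha\}$ has $k$ points and, for all $\alpha\in\cA$ and $x,y\in\cX$,
\begin{equation}\label{pairs}
\bigl|\{s:f(s,x)=f(s,y)=\alpha\}\bigr|=
\begin{cases}
r&\text{if }x=y,\\
\lambda_1&\text{if $x\ne y$ lie in the same class},\\
\lambda_2&\text{otherwise.}
\end{cases}
\end{equation}
Here $r$ is the replication number. Counting the pairs $(s,x)$ with $f(s,x)=\alpha$ in two ways gives
\begin{equation}\label{skvr}
|\cS|k=vr.
\end{equation}
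Clearly $\lambda_1\le r$. (If $u=1$, the middle case of \eqref{pairs} does not occur and this inequality is a convention.)

When $\lambda_1=\lambda_2=\lambda$, we have a mosaic of $(v,k,\lambda)$ \textbf{balanced incomplete block designs} (BIBDs). Summing \eqref{pairs} over $y$ then gives $kr=r+\lambda(v-1)$.

\subsection{Modular Codes}

Let $\cX$ be the message set of a transmission code, whose encoder we absorb into $V$. A public seed $s\in\cS$ is drawn uniformly, independently of the confidential message $\alpha\in\cA$. The sender transmits a uniformly chosen point $x$ with $f(s,x)=\alpha$, and the receiver decodes $x$ and applies $f$. The eavesdropper is left with
\[
Z_s(\alpha):=\frac1k\sum_{x:f(s,x)=\alpha}V(x).
\]
With $Z_s=\{Z_s(\alpha):\alpha\in\cA\}$, the \textbf{leakage} under a message distribution $P$ is
\[
L(P):=\frac1{|\cS|}\sum_s\chi(P;Z_s).
\]

\section{Main Results}

\subsection{Semantic Security by Mosaics of Designs}

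\begin{definition}\label{defC}
For a channel $V:\cX\to\cD(H)$ and a mosaic of GDDs as above, let
\[
\sigma:=\frac1v\sum_{x\in\cX}V(x),\qquad
\sigma_i:=\frac1u\sum_{x\in\cX_i}V(x),
\]
and
\begin{align*}
C:={}&\frac{r-\lambda_1}{kr}\,\frac1v\sum_x\exp D_2\bigl(V(x)\parallel\sigma\bigr)\\
&+\frac{u(\lambda_1-\lambda_2)}{kr}\,\frac1m\sum_i\exp D_2(\sigma_i\parallel\sigma)
+\frac{v\lambda_2}{kr}.
\end{align*}
\end{definition}

The constant printed in \cite[Definition 3.1]{BCW} lacks the factor $1/v$ in the first term and is otherwise the same. Since $\lambda_1\le r$, it is at least $C$. Thus the following statement contains \cite[Theorem 3.2]{BCW}.

\begin{theorem}\label{main}
For every classical-quantum channel $V:\cX\to\cD(H)$ and every functional form $f:\cS\times\cX\to\cA$ of a mosaic of $(u,m,k,\lambda_1,\lambda_2)$ GDDs,
\[
\max_P\ \exp\Bigl(\frac1{|\cS|}\sum_s\chi(P;Z_s)\Bigr)\le C,
\]
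where $P$ ranges over all probability distributions on $\cA$.
\end{theorem}

\begin{proof}
As $V(x)\le v\sigma$ for all $x$, we may restrict $H$ to the support of $\sigma$, so that $\sigma$ is invertible. Fix $P$ and ignore the messages of probability zero. Let $\E$ be the average over $(s,\alpha)$ with weights $P(\alpha)/|\cS|$, and abbreviate
\[
Z=Z_s(\alpha),\qquad \bar Z=\sum_{\beta}P(\beta)Z_s(\beta).
\]
We show that
\begin{align}
\exp L(P)
&\le\bigl(\E\tr Z^{3/2}\bar Z^{-1/2}\bigr)^2\label{jensen}\\
&\le\E\tr\bigl(Z^2\sigma^{-1}\bigr)\cdot\E\tr\bigl(\sigma\,\bar Z^{-1/2}Z\bar Z^{-1/2}\bigr)\label{cs}\\
&\le C\cdot1.\label{eval}
\end{align}

Inequality \eqref{jensen} is Jensen's. Take spectral decompositions $Z=\sum_ia_i|\phi_i\rangle\langle\phi_i|$ and $\bar Z=\sum_jb_j|\psi_j\rangle\langle\psi_j|$ with all $a_i,b_j>0$. Since $P(\alpha)Z\le\bar Z$, every $\phi_i$ lies in the span of the $\psi_j$. Hence the weights $w_{ij}=a_i|\langle\phi_i|\psi_j\rangle|^2$ sum to $1$, and \eqref{chi} reads $L(P)=\E\sum_{i,j}w_{ij}\log(a_i/b_j)$. By the convexity of $\exp$,
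\[
\exp\frac{L(P)}2\le\E\sum_{i,j}w_{ij}\sqrt{a_i/b_j}=\E\tr Z^{3/2}\bar Z^{-1/2}.
\]

Inequality \eqref{cs} is the Cauchy--Schwarz inequality for the inner product $\E\tr X^*Y$, applied to
\[
X=Z\sigma^{-1/2},\qquad Y=Z^{1/2}\bar Z^{-1/2}\sigma^{1/2}.
\]

For \eqref{eval}, consider the second factor first. For fixed $s$, the average of $\bar Z^{-1/2}Z\bar Z^{-1/2}$ over $\alpha$ is the projection $\bar Z^{-1/2}\bar Z\bar Z^{-1/2}$. So this factor is at most $\tr\sigma=1$. For the first factor, fix $\alpha$ and expand the square. The coefficient of $V(x)V(y)$ in $k^2\sum_sZ_s(\alpha)^2$ is the number \eqref{pairs}, whence
\begin{equation}\label{square}
k^2\sum_sZ_s(\alpha)^2=(r-\lambda_1)\sum_xV(x)^2+(\lambda_1-\lambda_2)u^2\sum_i\sigma_i^2+\lambda_2v^2\sigma^2.
\end{equation}
Multiply by $\sigma^{-1}$, take the trace, and divide by $k^2|\cS|$, which equals $krv$ by \eqref{skvr}. Since $v=um$, the right-hand side becomes $C$, whatever $\alpha$ is. So the first factor equals $C$.
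\end{proof}

\begin{remark}
The design enters only through \eqref{square}, and for one message at a time. If the members of the mosaic have different point classes, the same proof gives $\exp L(P)\le\sum_\alpha P(\alpha)C_\alpha$, where $C_\alpha$ is formed with the classes belonging to $\alpha$.
\end{remark}

For BIBDs the middle term of $C$ vanishes and $v\lambda=kr-(r-\lambda)$. This gives \cite[Corollary 3.4]{BCW}, for which the factor $1/v$ in Definition \ref{defC} is needed.

\begin{corollary}\label{bibd}
If $f$ comes from a mosaic of $(v,k,\lambda)$ BIBDs, then
\[
\max_P\exp L(P)\le1-\frac{r-\lambda}{kr}+\frac{r-\lambda}{kr}\,Q,
\quad\text{where } Q:=\frac1v\sum_x\exp D_2\bigl(V(x)\parallel\sigma\bigr).
\]
\end{corollary}

The proof also controls a stronger measure of leakage. The joint state of message, seed and eavesdropper is
\[
\eta^{ASZ}:=\frac1{|\cS|}\sum_{\alpha,s}P(\alpha)\,|\alpha\rangle\langle\alpha|\otimes|s\rangle\langle s|\otimes Z_s(\alpha).
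\]

\begin{corollary}
Under the assumptions of Theorem \ref{main}, every $P$ satisfies
\[
L(P)\le D_{3/2}\bigl(\eta^{ASZ}\parallel\eta^A\otimes\eta^{SZ}\bigr)\le\log C.
\]
\end{corollary}

\begin{proof}
The two states are block diagonal, with blocks $P(\alpha)Z/|\cS|$ and $P(\alpha)\bar Z/|\cS|$. So the middle term is the logarithm of the right-hand side of \eqref{jensen}.
\end{proof}

\subsection{Secrecy Rate}

Suppose that the transmission code has length $n$ and that a mosaic of $(v,k,\lambda)$ BIBDs on its message set is given. For each seed the blocks partition $\cX$, so there are $v/k$ confidential messages and the rate drops by $(\log k)/n$. In return, Corollary \ref{bibd} gives
\[
L(P)\le\log\Bigl(1+\frac Qk\Bigr)\le\frac{Q}{k\ln2}
\]
for every $P$. We do not treat asymptotic rates or the reuse of the seed here; see \cite{BCDFW} and \cite{BCW}.

\section{Further Remark}

The argument of \cite{BCW} maximizes over the messages for each seed. On the way to inequality (7) of that paper, this maximum is moved outside the sum over the seeds, although the maximizing message may depend on the seed. The proof above takes only averages, so the issue does not arise.

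The original route can also be repaired, by the standard identity
\[
L(P)=\E D(Z\parallel\sigma)-\E D(\bar Z\parallel\sigma),
\]
where $D$ is the quantum relative entropy. It then still needs two trace inequalities for logarithms, namely Klein's inequality for the pair $(\bar Z,\sigma)$ and $D\le D_2$ for the pair $(Z,\sigma)$, followed by a convexity step for the average. The proof of Theorem \ref{main} expands only the pair $(Z,\bar Z)$ that defines the leakage, uses convexity once, and never forms $\log\sigma$.

The constant $C$ is attained for every mosaic by a suitable channel.

\begin{ex}
Let $V(x)=|x\rangle\langle x|$ for an orthonormal basis of $\mathbb C^v$. Then $\sigma$ is maximally mixed, and each $kZ_s(\alpha)$ is a projection of rank $k$. Hence $C=\E\tr Z^2\sigma^{-1}=v/k$. For uniform $P$ we have $\bar Z=\sigma$, so $L(P)=\log v-\log k$. Thus \eqref{jensen}, \eqref{cs} and \eqref{eval} all hold with equality.
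\end{ex}

\end{document}
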